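\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Matrix trace inequalities on quasi-entropies\\ and operator monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
For positive definite matrices $X,Y$, put $T_p=(X^{-p/2}Y^pX^{-p/2})^{1/p}$.
Furuichi bounded the Tsallis relative entropy of order $0<\lambda\le 1$ by
$-\Tr[X\ln_\lambda T_p]$ for $p\ge1$. We extend and refine this bound for Petz's
quasi-entropies $S_f$: if $0<q\le1$ and $-f(t^{1/q})$ is operator monotone, then
$$S_f(X|Y)\le \Tr[Xf(T_q)]\le \Tr[Xf(T_p)]\qquad(p\ge q).$$
The weight $X$ may be replaced throughout by $w(X)$ whenever $w(x)/x^q$ is non-negative and
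non-decreasing. Conversely, for continuous $f$, the condition on $f$ is necessary for the
second inequality to hold for all $p\ge q$ and all matrix sizes. It is also necessary for the
inequality between the outer terms, if all these weights are admitted as well.

\section{Introduction}
In 1993, Hiai and Petz \cite{HP} proved a family of upper bounds for the Umegaki relative entropy.
For positive definite matrices $X$ and $Y$ and $p>0$, they read
\begin{equation}\label{hp}
\Tr[X(\log X-\log Y)]\le-\Tr[X\log T_p],\qquad
T_p=T_p(X,Y)\equiv(X^{-p/2}Y^pX^{-p/2})^{1/p}.
\end{equation}
Ando and Hiai \cite{AH} showed that the bound is non-decreasing in $p$.
Let $\ln_\lambda t\equiv(t^\lambda-1)/\lambda$, and let
$D_\lambda(X|Y)\equiv\Tr[X^{1-\lambda}(\ln_\lambda X-\ln_\lambda Y)]$ be the Tsallis relative
entropy. After the case $p=1$ in \cite{FYK}, Furuichi \cite[Theorem 3.3]{Fu} obtained
\begin{equation}\label{furuichi}
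D_\lambda(X|Y)\le-\Tr[X\ln_\lambda T_p]\qquad(0<\lambda\le1,\ p\ge1),
\end{equation}
and gave a counter-example with $p<1$. The range was later enlarged to $p\ge\lambda$; see Fujii
and Seo \cite{FS}. This range also follows from an inequality of Bebiano, Lemos and da
Provid\^encia \cite{BLP}. Here we ask which functions can take the place of $\ln_\lambda$.

Throughout, $X$ and $Y$ are positive definite matrices of the same size, with spectral
decompositions $X=\sum_ix_iP_i$ and $Y=\sum_jy_jQ_j$. The words ``for all $X,Y$'' refer to all
sizes. Functions are real-valued and defined on $(0,\infty)$. For a function $f$ and a weight
$w\ge0$, we consider the quasi-entropy \cite{Petz}
$$
S_f^w(X|Y)\equiv\sum_{i,j}w(x_i)f(y_j/x_i)\Tr[P_iQ_j]=\sum_iw(x_i)\Tr[P_if(Y/x_i)].
$$
We write $S_f$ when $w(x)=x$, so that $D_\lambda=S_{-\ln_\lambda}$. For $q>0$, we set
$$
{\cal W}_q\equiv\{w: w(x)/x^q\mbox{ is non-negative and non-decreasing}\}.
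$$
Both (\ref{hp}) and (\ref{furuichi}) are of the form
\begin{equation}\label{general}
S_f^w(X|Y)\le\Tr[w(X)f(T_p)].
\end{equation}
In this notation, the closest earlier results known to us are the following. Liu and Cheng
\cite{LC} proved (\ref{general}) for $f(t)=-t^\lambda$, $0<\lambda\le p$ and
$w\in{\cal W}_\lambda$. Shi, Wei and Wang proved it for $f(t)=t^\lambda$, $p\le\lambda\le2p$ and
$w\in{\cal W}_\lambda$ (see \cite[Theorem 4.1]{Vu}). Vuong \cite{Vu} showed that the latter result
fails for $\lambda>2p$, and found the power weights for which it survives. For general functions,
the case $p=1$, $w(x)=x$ with $f$ operator convex is Matsumoto's comparison of $S_f$ with the
maximal $f$-divergence $\Tr[Xf(T_1)]$; see \cite{Ma} and \cite[Proposition 4.1]{HM}.

Our main result is Theorem \ref{main}. For continuous $f$, it says that (\ref{general}) holds for
all $X,Y$, all $p\ge q$ and all $w\in{\cal W}_q$ if and only if $-f(t^{1/q})$ is operator monotone.
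In that case the left hand side can be raised to $\Tr[w(X)f(T_q)]$. The theorem of Liu and Cheng,
which contains (\ref{furuichi}), is the case in which this operator monotone function is affine.
For $q\le 1$, the refined inequality characterizes operator monotonicity even with the single
weight $w(x)=x$. Section 2 treats the endpoint $p=q$, where a larger class of functions appears,
and Section 3 compares different exponents.

Three elementary observations on $S_f^w(X|Y)$ and $\Tr[w(X)f(T_p)]$ will be used repeatedly.
\begin{itemize}
\item[(a)] They are linear in $f$, involve only finitely many values of $f$, and agree when $f$ is
constant. Hence inequalities between them pass to pointwise limits of functions and to integrals
with respect to positive measures.
\item[(b)] Replacing $Y$ by $cY$, $c>0$, amounts to replacing $f(t)$ by $f(ct)$.
\item[(c)] Since $T_{p/q}(X^q,Y^q)=T_p(X,Y)^q$, they are unchanged when $X,Y,f(t),w(x),p$ are
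replaced by $X^q,Y^q,f(t^{1/q}),w(x^{1/q}),p/q$.
\end{itemize}
The letter $h$ is reserved for the operator monotone function $h(t)\equiv t/(1+t)$.

\section{Weighted trace inequalities at the endpoint}
This section deals with (\ref{general}) for a fixed $p$ and all $w\in{\cal W}_p$. By (c), we may
take $p=1$. We write $k[s,t]\equiv(k(s)-k(t))/(s-t)$ and $k[t,t]\equiv k'(t)$, and recall some
classical facts.

\begin{Lem}{\bf(\cite{Bh,FHR,Ha})}\label{classical}
\begin{itemize}
\item[(i)] A $C^1$ function $k$ is operator monotone if and only if all the matrices
$(k[t_i,t_j])_{i,j}$ are positive semidefinite. Every operator monotone function is smooth and
concave, and has the form
\begin{equation}\label{loewner}
k(t)=k(1)+\int_{[0,\infty]}\frac{(1+s)(t-1)}{t+s}\,d\mu(s)
\end{equation}
with a finite positive measure $\mu$. At $s=\infty$, integrands are defined by their limits.
\item[(ii)] If $F$ is operator convex, then $t\mapsto F[t,1]$ is operator monotone.
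\item[(iii)] Let $k\ge0$ be operator monotone and $A>0$. Then $Kk(A)K\le k(KAK)$ for $0<K\le I$,
and $Kk(A)K\ge k(KAK)$ for $K\ge I$.
\end{itemize}
\end{Lem}
The first half of (iii) is Hansen's inequality. The second half is the first one applied to
$K^{-1}$ and $KAK$.

\begin{Lem}{\bf(\cite{Go,Th})}\label{gt}
Hermitian matrices $A,B$ satisfy $\Tr[e^{A+B}]\le\Tr[e^Ae^B]$.
\end{Lem}

We begin with the function $h$. The device of truncating the spectrum of $X$ and applying
Hansen's inequality is taken from Liu and Cheng \cite{LC}.

\begin{Lem}\label{endpoint}
For $w\in{\cal W}_1$, we have $\Tr[w(X)h(T_1)]\le S_h^w(X|Y)$.
\end{Lem}
{\it Proof}:
We have $X^{1/2}h(T_1)X^{1/2}=(X^{-1}+Y^{-1})^{-1}$. Thus Lemma \ref{gt} gives the known case
\begin{equation}\label{total1}
\Tr[Xh(T_1)]=\int_0^\infty\Tr[e^{-u(X^{-1}+Y^{-1})}]\,du
\le\sum_{i,j}\frac{\Tr[P_iQ_j]}{x_i^{-1}+y_j^{-1}}=S_h(X|Y).
\end{equation}
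On the spectrum of $X$, a weight in ${\cal W}_1$ is a non-negative combination of the functions
$x1_{(a,\infty)}(x)$, $a>0$. Dividing both $X$ and $Y$ by $a$, we may assume that
$w(x)=x1_{(1,\infty)}(x)$. By functional calculus, put
\begin{equation}\label{emr}
E\equiv1_{(1,\infty)}(X),\quad E^\perp\equiv I-E,\quad M\equiv\max(X,1),\quad R\equiv\min(X,1).
\end{equation}
These matrices commute, and
$$X=MR,\quad R\le I\le M,\quad w(X)=EX=EM,\quad ER=E,\quad E^\perp M=E^\perp.$$
Let $A\equiv M^{-1/2}YM^{-1/2}$, so that $T_1=R^{-1/2}AR^{-1/2}$. Lemma \ref{classical} (iii) gives
$h(T_1)\le R^{-1/2}h(A)R^{-1/2}$ and $h(A)\ge M^{-1/2}h(Y)M^{-1/2}$. Together with
(\ref{total1}) for the pair $M,Y$, these yield
\begin{align*}
\Tr[EXh(T_1)]&\le\Tr[EMh(A)]=\Tr[Mh(A)]-\Tr[E^\perp h(A)]\\
&\le S_h(M|Y)-\Tr[E^\perp h(Y)]=S_h^w(X|Y).
\end{align*}
\hfill\qed

\begin{The}\label{fixed}
For a $C^3$ function $F$, the following conditions are equivalent.
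\begin{itemize}
\item[(i)] There are $\alpha,\beta\in\mathbb{R}$ and an operator monotone function $k$ such that
\begin{equation}\label{class}
F(t)=\alpha+\frac{\beta}{t}+\frac{(t-1)^2}{t}\,k(t).
\end{equation}
\item[(ii)] $S_F^w(X|Y)\le\Tr[w(X)F(T_1)]$ for all $X,Y$ and all $w\in{\cal W}_1$.
\item[(iii)] For every $0<p\le1$, the function $f(t)=F(t^p)$ satisfies
$S_f(X|Y)\le\Tr[Xf(T_p)]$ for all $X,Y$.
\end{itemize}
\end{The}
{\it Proof}:
(i)$\Rightarrow$(ii). For the functions $1$, $t$ and $1/t$, equality holds in (ii) by the
cyclicity of the trace. For $0<s<\infty$, the function $1/(t+s)=(1-h(t/s))/s$ satisfies (ii) by
Lemma \ref{endpoint} and (b). Hence so does
$$
\frac{(t-1)^3}{t(t+s)}=t-(3+s)-\frac1{st}+\frac{(1+s)^3}{s(t+s)}.
$$
We multiply by $1+s$, include $s=0$ and $s=\infty$ by taking limits, and use (\ref{loewner})
and (a).

(ii)$\Rightarrow$(iii). By (c), condition (iii) is condition (ii) for the weights $w(x)=x^{1/p}$.

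(iii)$\Rightarrow$(i). Let $t_0=1$, $t_1,\dots,t_n>0$, $Y={\rm diag}(t_0,\dots,t_n)$ and
$e=(n+1)^{-1/2}(1,\dots,1)^T$. Take a real matrix $L\ge0$ with kernel $\mathbb{C}e$, and put
$X=(I+\varepsilon L)^{-2}$ for $\varepsilon>0$. Then $X^m\to ee^*$ as $m\to\infty$, so the
inequality in (ii) for the weights $x^m$ gives
$$
\langle F(Y)e,e\rangle\le\langle F((I+\varepsilon L)Y(I+\varepsilon L))e,e\rangle .
$$
Differentiating at $\varepsilon=0$ by the Daleckii--Krein formula \cite[Chapter V]{Bh}, we get
$$\sum_{i,j=0}^n(t_i+t_j)F[t_i,t_j]L_{ij}\ge0.$$
The function $G(t)\equiv tF(t)$ satisfies $2G[s,t]=(s+t)F[s,t]+F(s)+F(t)$, and the row and column
sums of $L$ vanish. Thus $\sum_{i,j}G[t_i,t_j]L_{ij}\ge0$. Given real $\xi_1,\dots,\xi_n$, put
$\xi_0=-\sum_{i\ge1}\xi_i$ and $L=\xi\xi^T+\delta(I-ee^*)$, and let $\delta\downarrow0$. We obtain
\begin{equation}\label{cpd}
\sum_{i,j=1}^n\bigl(G[t_i,t_j]-G[t_i,1]-G[1,t_j]+G[1,1]\bigr)\xi_i\xi_j\ge0.
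\end{equation}
By Taylor's formula, $G(t)=\alpha t+\beta+(t-1)^2k(t)$, where
$k(t)=\int_0^1(1-u)G''(1+u(t-1))\,du$ is $C^1$. The coefficient of $\xi_i\xi_j$ in (\ref{cpd})
equals $(t_i-1)(t_j-1)k[t_i,t_j]$. Hence $(k[t_i,t_j])_{i,j\ge1}$ is positive semidefinite when
$t_1,\dots,t_n\ne1$, and then in general by continuity. By Lemma \ref{classical} (i), $k$ is
operator monotone.
\hfill\qed

\begin{Rem}
Condition (i) says that $tF(t)$ is operator $3$-tone in the sense of \cite{FHR}. The last step of
the proof is the usual treatment of conditionally positive Loewner matrices; compare \cite{BS}.
\end{Rem}

\begin{Cor}\label{convex}
If $p>0$ and $f(t^{1/p})$ is operator convex, then (\ref{general}) holds for all $X,Y$ and all
$w\in{\cal W}_p$. If moreover $p\le1$, then $S_f(X|Y)\le\Tr[Xf(T_p)]$.
\end{Cor}
{\it Proof}:
Put $F(t)=f(t^{1/p})$, and let $\mu$ represent $F[t,1]$ as in (\ref{loewner}). Since
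$t-1=(t-1)^2/t+1-1/t$, the function $F$ has the form (\ref{class}) with the operator monotone
function
$$k(t)=F'(1)+\int_{[0,\infty]}\frac{(1+s)t}{t+s}\,d\mu(s).$$
Now apply Theorem \ref{fixed} and (c).
\hfill\qed

\medskip
Corollary \ref{convex} contains Matsumoto's inequality for positive definite matrices. For
$f(t)=t^\lambda$ with $p\le\lambda\le2p$, it gives the theorem of Shi, Wei and Wang, with the class
of weights enlarged from ${\cal W}_\lambda$ to ${\cal W}_p$.

\section{On trace inequalities of Hiai--Petz type for quasi-entropies}
We turn to the comparison of different exponents. The following known inequality is due to Araki
for $u=0$, and to Bebiano, Lemos and da Provid\^encia for $u>0$.

\begin{Lem}{\bf(\cite{Ar,BLP})}\label{blp}
For positive definite matrices $A,B$, $0<r\le1$ and $u\ge0$, we have
$$\Tr[A^{u+r}B^r]\le\Tr[A^u(A^{1/2}BA^{1/2})^r].$$
\end{Lem}

To pass from powers to the function $h$, we apply Lemma \ref{blp} with an auxiliary matrix $N$ in
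the role of $A$. Up to a constant factor, $N$ is the power mean \cite{LP} of order $-1/p$ of $X^p$
and $Y^p$.

\begin{Lem}\label{key}
For $p\ge1$, we have $\Tr[Xh(T_p)]\le\Tr[Xh(T_1)]$.
\end{Lem}
{\it Proof}:
Put
$$G\equiv h(T_p),\quad C\equiv X^{p/2}G^{p/2},\quad N\equiv CC^*=X^{p/2}G^pX^{p/2},\quad
Z\equiv N^{1/p}.$$
Lemma \ref{blp} with $u=0$ and $r=1/p$ gives $\Tr[XG]\le\Tr[Z]$. Write $C=N^{1/2}V$ with a
unitary $V$. Then
$$
V^*N^{1/2}X^{-p}N^{1/2}V=G^p,\qquad V^*N^{1/2}Y^{-p}N^{1/2}V=(GT_p^{-1})^p,
$$
because $G$ commutes with $T_p$. Since $G+GT_p^{-1}=I$, it follows that
$$
(N^{1/2}X^{-p}N^{1/2})^{1/p}+(N^{1/2}Y^{-p}N^{1/2})^{1/p}=I.
$$
We apply Lemma \ref{blp} with $A=N$ and $u=r=1/p$, first to $B=X^{-p}$ and then to $B=Y^{-p}$.
The sum of the two inequalities is
$$\Tr[Z^2J]\le\Tr[Z],\qquad J\equiv X^{-1}+Y^{-1}.$$
By the Schwarz inequality,
$$(\Tr[Z])^2\le\Tr[Z^2J]\Tr[J^{-1}]\le\Tr[Z]\Tr[J^{-1}].$$
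Therefore $\Tr[XG]\le\Tr[Z]\le\Tr[J^{-1}]=\Tr[Xh(T_1)]$.
\hfill\qed

\medskip
When a weight is introduced, truncating $X$ affects both sides of Lemma \ref{key}. We therefore
change $Y$ at the same time, so that $T_p$ stays fixed.

\begin{Lem}\label{weighted}
For $p\ge1$ and $w\in{\cal W}_1$, we have $\Tr[w(X)h(T_p)]\le\Tr[w(X)h(T_1)]$.
\end{Lem}
{\it Proof}:
As in the proof of Lemma \ref{endpoint}, we may assume $w(X)=EX$, with the notation (\ref{emr}).
Put
$$\widetilde Y\equiv(R^{-p/2}Y^pR^{-p/2})^{1/p},\qquad
\widetilde T\equiv M^{-1/2}\widetilde YM^{-1/2},\qquad\delta\equiv(p-1)/2\ge0.$$
Then $T_p=T_p(X,Y)=T_p(M,\widetilde Y)$ and $\widetilde T=T_1(M,\widetilde Y)$.
Lemma \ref{classical} (iii) for $k(t)=t^{1/p}$ gives $T_p\ge M^{-p/2}\widetilde YM^{-p/2}$ and
$\widetilde Y\le R^{-p/2}YR^{-p/2}$, that is,
$$T_p\ge M^{-\delta}\widetilde TM^{-\delta},\qquad\widetilde T\le R^{-\delta}T_1R^{-\delta}.$$
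By the operator monotonicity of $h$ and Lemma \ref{classical} (iii) for $k=h$,
$$h(T_p)\ge M^{-\delta}h(\widetilde T)M^{-\delta},\qquad
h(\widetilde T)\le R^{-\delta}h(T_1)R^{-\delta}.$$
Using these inequalities and Lemma \ref{key} for the pair $M,\widetilde Y$, we find
\begin{align*}
\Tr[EXh(T_p)]&=\Tr[Mh(T_p)]-\Tr[E^\perp h(T_p)]\\
&\le\Tr[Mh(\widetilde T)]-\Tr[E^\perp h(\widetilde T)]
=\Tr[EXh(\widetilde T)]\le\Tr[EXh(T_1)].
\end{align*}
\hfill\qed

\medskip
The next lemma provides the converse direction.

\begin{Lem}\label{converse}
Let $f$ be continuous and $\kappa>0$. Suppose that
$\Tr[X^\kappa f(T_1)]\le\Tr[X^\kappa f(T_p)]$ for all $X,Y$ and all $p>1$. Then $f$ is operator
convex and non-increasing.
\end{Lem}
{\it Proof}:
For an $n\times n$ matrix $A>0$, $z\in\mathbb{C}^n$ and $c>0$, put
$$\Theta(A,z,c)\equiv\begin{pmatrix}A&Az\\ z^*A&c+z^*Az\end{pmatrix}.$$
These are exactly the positive definite matrices of size $n+1$ with upper left block $A$. We denote
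the upper left $n\times n$ block of a matrix by $[\,\cdot\,]_n$.

Fix $p>1$, $n\times n$ matrices $X_0,Y_0>0$, and $z,c$ as above. Put $v=X_0^{-p/2}z$ and
$s=c^{1/p}$. For $\varepsilon>0$, consider
$$
X=X_0\oplus\varepsilon,\qquad Y=V(Y_0\oplus s\varepsilon)V^*,\qquad
V=\exp\left\{\varepsilon^{p/2}\begin{pmatrix}0&-v\\ v^*&0\end{pmatrix}\right\}.
$$
Since $V$ is unitary, $T_r(X,Y)^r=K_rK_r^*$ with $K_r=X^{-r/2}V(Y_0\oplus s\varepsilon)^{r/2}$.
As $\varepsilon\downarrow0$, we have $V\to I$, and the lower left block of $V$ is
$\varepsilon^{p/2}v^*+O(\varepsilon^p)$. Because $p>1$, this gives
$$
K_1\to\begin{pmatrix}X_0^{-1/2}Y_0^{1/2}&0\\0&s^{1/2}\end{pmatrix},\qquad
K_p\to\begin{pmatrix}X_0^{-p/2}Y_0^{p/2}&0\\ v^*Y_0^{p/2}&s^{p/2}\end{pmatrix}.
$$
With $A_r\equiv X_0^{-r/2}Y_0^rX_0^{-r/2}$, we thus have $T_1\to A_1\oplus s$ and
$T_p^p\to\Theta(A_p,z,c)$. Both limits are positive definite, and
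$X^\kappa\to X_0^\kappa\oplus0$. Hence the hypothesis implies
\begin{equation}\label{limit}
\Tr[X_0^\kappa f(A_1)]\le\Tr\Bigl[X_0^\kappa\bigl[f(\Theta(A_p,z,c)^{1/p})\bigr]_n\Bigr].
\end{equation}

First let $p\downarrow1$ in (\ref{limit}), with $X_0,Y_0,z,c$ fixed. The positive definite matrices
$X_0^\kappa$ and $A_1$ can be prescribed independently. Therefore
$f([\Theta]_n)\le[f(\Theta)]_n$ for every $\Theta>0$ of size $n+1$. Removing one row and column at
a time, we get the same inequality for $\Theta>0$ of any size larger than $n$. This is Davis's
criterion for operator convexity \cite{Da}. Indeed, for $A,B>0$ the choice
\begin{equation}\label{davis}
\Theta=\frac12\begin{pmatrix}A+B&A-B\\A-B&A+B\end{pmatrix}
\end{equation}
gives $f((A+B)/2)\le(f(A)+f(B))/2$.

Next let $0<a<b$. In (\ref{limit}), take $n=1$, $X_0=1$ and $Y_0=((a^p+b^p)/2)^{1/p}$, and choose
$z,c$ so that $\Theta(A_p,z,c)$ is the matrix (\ref{davis}) with $A=a^p$ and $B=b^p$. Then
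$$f\Bigl(\Bigl(\frac{a^p+b^p}2\Bigr)^{1/p}\Bigr)\le\frac{f(a)+f(b)}2.$$
Letting $p\to\infty$, we obtain $f(b)\le f(a)$.
\hfill\qed

\begin{The}\label{main}
Let $q>0$ and let $f$ be continuous. The following conditions are equivalent.
\begin{itemize}
\item[(i)] The function $t\mapsto-f(t^{1/q})$ is operator monotone.
\item[(ii)] For all $X,Y$, all $p\ge q$ and all $w\in{\cal W}_q$,
\begin{equation}\label{chain}
S_f^w(X|Y)\le\Tr[w(X)f(T_q)]\le\Tr[w(X)f(T_p)].
\end{equation}
\item[(iii)] $S_f^w(X|Y)\le\Tr[w(X)f(T_p)]$ for all $X,Y$, all $p\ge q$ and all $w\in{\cal W}_q$.
\end{itemize}
If $q\le1$, they are also equivalent to the following condition.
\begin{itemize}
\item[(iv)] $\Tr[Xf(T_q)]\le\Tr[Xf(T_p)]$ for all $X,Y$ and all $p\ge q$.
\end{itemize}
\end{The}
{\it Proof}:
Clearly (ii) implies (iii). It implies (iv) when $q\le1$, since $w(x)=x$ then belongs to
${\cal W}_q$. For the other implications, we use (c) to reduce to $q=1$. This turns (iv) into the
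hypothesis of Lemma \ref{converse}, with $\kappa$ the reciprocal of the original $q$.

(i)$\Rightarrow$(ii). By Lemmas \ref{endpoint} and \ref{weighted} and (b), the function $-h(t/s)$
satisfies (\ref{chain}) for $0<s<\infty$. We have
\begin{equation}\label{kernel}
\frac{(1+s)(t-1)}{t+s}=\frac{(1+s)^2}{s}\,h(t/s)-\frac{1+s}{s}.
\end{equation}
So the negative of the left hand side satisfies (\ref{chain}), and by taking limits it does so for
$s=0$ and $s=\infty$ as well. Now apply (\ref{loewner}) to $k=-f$ and use (a).

(iv)$\Rightarrow$(i). By Lemma \ref{converse}, $f$ is operator convex and non-increasing. It is
well known that $-f$ is then operator monotone. Indeed, if $0<A<B$ and $c<1$ is close to $1$, then
$$f(cB)\le cf(A)+(1-c)f\Bigl(\frac{c}{1-c}(B-A)\Bigr)\le cf(A)+(1-c)f(1)I,$$
and $c\uparrow1$ gives $f(B)\le f(A)$. The case $A\le B$ follows by continuity.

(iii)$\Rightarrow$(i). By (a) and (b), condition (iii) is inherited by $\int f(ct)\eta(c)\,dc$,
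where $\eta$ is a smooth probability density with compact support near $1$. Since operator
monotonicity is preserved under pointwise limits, we may assume that $f$ is smooth.

Let $p\ge1$. By (c) and ${\cal W}_1\subset{\cal W}_{1/p}$, the function $F(t)=f(t^{1/p})$ satisfies
Theorem \ref{fixed} (ii). Hence it has the form (\ref{class}), with $\alpha,\beta,k$ depending on
$p$. Putting $g(u)\equiv f(e^u)$, we compute
$$0\le6k'(1)=\frac{d^3}{dt^3}\bigl(tF(t)\bigr)\Big|_{t=1}=\frac{g'''(0)}{p^3}-\frac{g'(0)}{p}.$$
Multiplying by $p$ and letting $p\to\infty$, we get $f'(1)\le0$. By (b), the same holds for every
function $f(ct)$. Thus $f$ is non-increasing.

Now write $f$ itself in the form (\ref{class}). As $f(t)\ge f(1)$ for $t\le1$, we have
$$\beta+k(0+)=\lim_{t\downarrow0}tf(t)\ge0.$$
In particular $k(0+)$ is finite, so the measure $\mu$ of $k$ has no mass at $0$. By monotone
convergence, $k(0+)=k(1)-\int(1+s^{-1})\,d\mu(s)$. From (\ref{loewner}) and (\ref{kernel}) we obtain
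$$
f(t)=\alpha+k(0+)(t-2)+\frac{\beta+k(0+)}{t}
+\int_{(0,\infty]}\frac{(1+s)^2}{s}\,\frac{(t-1)^2}{t+s}\,d\mu(s).
$$
Every term is operator convex, since $(t-1)^2/(t+s)=t-2-s+(1+s)^2/(t+s)$. Hence $f$ is operator
convex and non-increasing, and (i) follows as before.
\hfill\qed

\begin{Rem}
The class ${\cal W}_q$ cannot be enlarged in (\ref{chain}). By (c), let $q=1$. Suppose that a
weight $w\ge0$ satisfies the first inequality of (\ref{chain}) for all $X,Y$ and all
$f(t)=1/(t+s)$, $s>0$. Affine functions give equality, and
$$s^3\Bigl(\frac1{t+s}-\frac1s+\frac t{s^2}\Bigr)\to t^2\qquad(s\to\infty).$$
So the inequality holds for $f(t)=t^2$. For $X={\rm diag}(x_1,x_2)$, it reads
$$|Y_{12}|^2\Bigl(\frac{w(x_1)}{x_1}-\frac{w(x_2)}{x_2}\Bigr)
\Bigl(\frac1{x_2}-\frac1{x_1}\Bigr)\ge0,$$
which forces $w\in{\cal W}_1$.
\end{Rem}

\begin{Rem}
The restriction $q\le1$ is needed in (iv). In fact, the inequality in (iv) fails for
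$f=-\ln_\lambda$ whenever $0<\lambda\le1<q<p$. Take $0<c<q-1$, $X={\rm diag}(1,\varepsilon)$ and
$Y=vv^*$ with $v=(\sqrt{1-\varepsilon^c},\sqrt{\varepsilon^c})^T$. For fixed $r\ge q$, as
$\varepsilon\downarrow0$,
$$\Tr[XT_r^\lambda]=\langle X^{-r}v,v\rangle^{\lambda/r-1}\langle X^{1-r}v,v\rangle
\sim\varepsilon^{1-\lambda+c\lambda/r}.$$
Hence $\Tr[XT_p^\lambda]>\Tr[XT_q^\lambda]$ for small $\varepsilon$. By continuity, this persists
for nearby positive definite $Y$.
\end{Rem}

\begin{Rem}
We have not determined all $f$ which satisfy (\ref{general}) with the single weight $w(x)=x$,
either for one given $p$ or for all $p\ge q$. For $p=1$ this class is larger than (\ref{class}).
It contains $-t^{-s}$ for every $s>2$ by \cite[Theorem 3.3]{Vu}, whereas (\ref{loewner}) shows that
the functions (\ref{class}) are $O(t^{-2})$ at $0$.
\end{Rem}

\begin{Cor}\label{last}
\begin{itemize}
\item[(i)] For $0<|\lambda|\le q\le p$ and $w\in{\cal W}_q$, we have
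$$\Tr[w(X)X^{-\lambda}(\ln_\lambda X-\ln_\lambda Y)]
\le-\Tr[w(X)\ln_\lambda T_q]\le-\Tr[w(X)\ln_\lambda T_p].$$
\item[(ii)] If $\sigma$ is a Kubo--Ando mean \cite{KA} with representing function $k$, then
$\Tr[Xk(T_p)]\le\Tr[X\sigma Y]$ for $p\ge1$.
\item[(iii)] If $0<q\le1$ and $-f(t^{1/q})$ is operator monotone, then $p\mapsto\Tr[Xf(T_p)]$ is
non-decreasing on $[q,1]$.
\item[(iv)] If $f$ is continuous and $p\mapsto\Tr[Xf(T_p)]$ is non-decreasing on $(0,\infty)$ for
all $X,Y$, then $f(t)=\alpha-\beta\log t$ with $\alpha\in\mathbb{R}$ and $\beta\ge0$.
\end{itemize}
\end{Cor}
{\it Proof}:
\begin{itemize}
\item[(i)] The function $\ln_\lambda(t^{1/q})$ is operator monotone for $|\lambda|\le q$.
\item[(ii)] Take $q=1$ and $f=-k$ in Theorem \ref{main}, and recall that
$X\sigma Y=X^{1/2}k(T_1)X^{1/2}$.
\item[(iii)] For $q\le r\le1$, the function $-f(t^{1/r})$ is the composition of $-f(t^{1/q})$ with
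$t^{q/r}$, and so is operator monotone. Apply Theorem \ref{main} with $r$ in place of $q$.
\item[(iv)] Put $g(u)=-f(e^u)$. By Theorem \ref{main}, $k(t)=g(q^{-1}\log t)$ is operator monotone
for every $0<q\le1$, and then so is $-k(1/t)$. The concavity of these two functions gives
$|g''|\le qg'$. Letting $q\downarrow0$, we see that $g$ is affine and non-decreasing.
\end{itemize}
\hfill\qed

\medskip
Part (i) with $q=1$ and $w(x)=x$ contains (\ref{furuichi}), and with $q=\lambda>0$ it is the theorem
of Liu and Cheng. For $\lambda>0$ and power weights, its second inequality can also be deduced from
the grand Furuta inequality \cite{Furuta}, so we do not claim that case as new. Part (iv) is a
converse to the monotonicity theorem of Ando and Hiai.

\end{document}
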